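# The Cost of Stopping Early in Best Arm Identification with Unknown Noise Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification with both a maximum budget and a target confidence $1-\delta$, when no bound on the noise is known. The returned arm must be within $\varepsilon$ noise units of the best one. The noise of each arm is measured by its unknown sub-Gaussian parameter, or by its unknown central $L^q$ norm with $2\le q\le\infty$. We show that the least expected number of pulls is given by the classical allocation for Gaussian arms of known variance, with one added constraint: every arm needs $m\log(1/\delta)$ pulls. Here $m=\varepsilon^{-1}\sqrt{2\log(1/\varepsilon)}$ in the sub-Gaussian case and $m=\varepsilon^{-q/(q-1)}$ otherwise.

Let $K$ be the number of arms and $H_\sigma$ the hardness measure of Faella, Finzi and Sauro. The formula is exact to first order when $\varepsilon$ and $\varepsilon^2H_\sigma$ are small and $\log(1/\delta)\gg\log(K/\varepsilon)$. It holds up to absolute constants whenever $\varepsilon\le1/2$, $\varepsilon^2H_\sigma<1$ and $\delta\le\varepsilon/K$. The lower bound applies to each instance separately. The upper bound is attained by an algorithm that knows nothing about the instance and has a budget of optimal order. Both bounds are non-asymptotic.

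## 1 Introduction

In this paper, a forecaster must find the arm of largest mean among $K$ arms with unknown reward distributions. She may never exceed a given budget, she must be right with a given confidence, and she wants to stop as early as possible.

Faella, Finzi and Sauro [10] proposed this problem as future work. Their fixed-budget algorithm, VBR, uses empirical variances to reject arms, and it needs no bound on the rewards. Its error bound for sub-Gaussian arms depends on the gaps $\Delta_i$ and the sub-Gaussian parameters $\sigma_i$ through

$$H_\sigma=\max_{i\ge2}\frac{\sigma_1^2+\sigma_i^2}{\Delta_i^2}.$$

Adding a confidence level to that setting raises a basic difficulty. An arm that looks poor and quiet may owe its mean to a large reward that has not yet appeared. Without a bound on the noise, no number of pulls excludes this [3, 1]. Existing methods therefore assume a parametric model or a known bound, or they control the error only in a limit.

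A maximum budget suggests another way. A budget of order $K\varepsilon^{-2}\log(K/\delta)$ buys an arm $J$ with $\Delta_J\le\varepsilon\sqrt{\sigma_1^2+\sigma_J^2}$, with probability $1-\delta$ and whatever the noise levels are. In particular, it buys the best arm whenever $H_\sigma<\varepsilon^{-2}$. We call a strategy with this guarantee *reliable*, and we ask how early a reliable strategy can stop.

The main contribution of this paper is the answer to this question. Let $v_a$ be the variance of arm $a$, and let arm 1 be the best. Define

$$H^*=\min\Big\{\sum_{a=1}^K n_a\ :\ n_a\ge m\ \text{ for all }a,\quad \frac{v_1}{n_1}+\frac{v_i}{n_i}\le\frac{\Delta_i^2}{2}\ \text{ for all }i\ge2\Big\},\tag{1}$$

where the *floor* $m$ depends only on $\varepsilon$ and on how noise is measured.

| Unknown noise scale $\sigma_a$ | Floor $m$ |
|---|---|
| largest deviation from the mean | $\varepsilon^{-1}$ |
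| sub-Gaussian parameter | $\varepsilon^{-1}\sqrt{2\log(1/\varepsilon)}$ |
| central $L^q$ norm, $2<q<\infty$ | $\varepsilon^{-q/(q-1)}$ |
| standard deviation | $\varepsilon^{-2}$ |

We prove that the least expected number of pulls is $(1+o(1))H^*\log(1/\delta)$ as $\varepsilon$, $\varepsilon^2H_\sigma$ and $\log(K/\varepsilon)/\log(1/\delta)$ tend to zero. The convergence is uniform in $K$ and in the instance. The same expression is correct up to absolute constants whenever $\varepsilon\le1/2$, $\varepsilon^2H_\sigma<1$ and $\delta\le\varepsilon/K$.

Without the floor, (1) is the optimal allocation for Gaussian arms of known variance [16, 14]. Hence, in the first regime, the floor is the entire price of not knowing the variances, the shapes or the noise scales. The last row of the table marks a limit: if only finite variances are assumed, early stopping saves at most a constant factor (for $\delta\le\varepsilon/K$).

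## 2 Preliminaries

### Problem setup

Arm $a\in[K]$, with $K\ge2$, yields independent rewards with law $\nu_a$, mean $\mu_a$ and variance $v_a$. We fix one of the following *noise scales* for a random variable (RV) $X$ with mean $\mu$:

- $\sigma(X)=\|X-\mu\|_q$, for some $q\in[2,\infty]$;
- the least $\sigma\ge0$ such that $\mathbb E[e^{s(X-\mu)}]\le e^{s^2\sigma^2/2}$ for all real $s$.

Each scale is a seminorm that ignores additive constants and dominates the standard deviation. An *instance* is any tuple of $K$ laws whose scales $\sigma_a$ are finite. Unlike [10], we do not identify $\sigma_a^2$ with $v_a$.

A *strategy with budget $T$* pulls arms adaptively, stops after $\tau\le T$ pulls and returns an arm. It may randomize. We write $\tau_a$ for its number of pulls of arm $a$. Throughout, $0<\varepsilon\le1/2$ and $0<\delta<1/2$.

An arm $j$ is *acceptable* if $\mu_b-\mu_j\le\varepsilon\sqrt{\sigma_b^2+\sigma_j^2}$ for every best arm $b$. A strategy is *$(\varepsilon,\delta)$-reliable* if, on every instance, it returns an acceptable arm with probability at least $1-\delta$.

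When we count pulls, we assume $\mu_1>\mu_2\ge\dots\ge\mu_K$. We set $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and

$$\Delta_1=\Delta_2,\qquad \kappa=\varepsilon^2H_\sigma .$$

Then $\varepsilon\sigma_a\le\sqrt\kappa\,\Delta_a$ for every arm. If $\kappa<1$, only arm 1 is acceptable.

The floor $m=m(\varepsilon)$ is given by the table and satisfies $\varepsilon^{-1}\le m\le\varepsilon^{-2}$. The allocations $n_a=\max(m,4v_a/\Delta_a^2)$ and $n_a=\max(m,2H_\sigma)$ are both feasible in (1). Therefore

$$\sum_a\max\Big(m,\frac{2v_a}{\Delta_a^2}\Big)\le H^*\le\sum_a\max\Big(m,\frac{4v_a}{\Delta_a^2}\Big),\qquad H^*\le K\max(m,2\kappa\varepsilon^{-2}).\tag{2}$$

### Basic tools

For $0\le\rho<1$ and $z\ge-\rho$, differentiation gives

$$\log(1+z)\ge z-\frac{z^2}{2(1-\rho)}.\tag{3}$$

Let $k$ be odd, and let each of $k$ independent RVs lie in an interval with probability at least $3/4$. By Hoeffding's inequality, their median lies in that interval with probability at least $1-e^{-k/8}$. In particular, by Chebyshev's inequality, the median of the means of $k$ blocks of $\ell$ rewards is within $2\sqrt{v_a/\ell}$ of $\mu_a$ with that probability. This is the median-of-means estimator [8].

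Taking $\ell=\lceil8\varepsilon^{-2}\rceil$ and $k\ge8\log(2K/\delta)$, all estimates are within $\varepsilon\sigma_a/\sqrt2$ with probability at least $1-\delta/2$. The arm with the largest estimate is then acceptable. This gives an $(\varepsilon,\delta/2)$-reliable strategy with budget $O(K\varepsilon^{-2}\log(K/\delta))$, which we call **Unif**.

Put $\omega(p)=p^{1-1/q}$ for the $L^q$ scale and $\omega(p)=p\sqrt{2\log(1/p)}$ for the sub-Gaussian scale. Both $\omega(p)$ and $\omega(p)^2/p$ are nondecreasing on $(0,1/e]$.

**Lemma 1.** *Let $Y=X-\mu$ and $\sigma=\sigma(X)$.*

*(a) Every event $E$ satisfies $|\mathbb E[Y1_E]|\le\sigma\,\omega(\Pr(E))$.*

*(b) $\mathbb E[Y^2\,1\{|Y|>2\varepsilon m\sigma\}]\le2\varepsilon^2m\sigma^2$.*

*(c) If the law of $X'$ has density at most 2 with respect to that of $X$, then $\sigma(X')^2\le8\sigma^2$.*

*(d) If $x<m$ is close enough to $m$, a Bernoulli RV $\xi$ with mean $p=1/(x+1)$ satisfies $\varepsilon\,\sigma(\xi)<p$.*

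*Proof.* Consider first the $L^q$ scale. Part (a) is Hölder's inequality.

For (b), the left side vanishes if $q=\infty$. Otherwise it is at most $\sigma^2(\varepsilon m)^{2-q}$, and $(\varepsilon m)^q=m$.

For (c), we have $\sigma(X')\le2\|X'-\mu\|_q\le2^{1+1/q}\sigma$.

For (d), take $1\le x<m$. If $q=\infty$, then $\sigma(\xi)/p=x<1/\varepsilon$. Otherwise

$$(\sigma(\xi)/p)^q=\frac{x^q+x}{x+1}\le x^{q-1}<\varepsilon^{-q}.$$

Now consider the sub-Gaussian scale. Jensen's inequality gives $e^{s\mathbb E[Y\mid E]}\le e^{s^2\sigma^2/2}/\Pr(E)$, and optimizing $s$ proves (a).

Integrating the bound $\Pr(|Y|>y)\le2e^{-y^2/2\sigma^2}$ shows that the left side of (b) is at most $(16\log(1/\varepsilon)+4)\varepsilon^4\sigma^2$. For $\varepsilon\le1/2$, this is at most $2\varepsilon\sigma^2\le2\varepsilon^2m\sigma^2$.

For (c), let $\tilde X,\tilde X'$ be independent copies of $X,X'$. Since $\cosh\ge1$,

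$$\mathbb E e^{s(X'-\mathbb EX')}\le\mathbb E\cosh(s(X'-\tilde X'))\le1+4\big(\mathbb E\cosh(s(X-\tilde X))-1\big)\le1+4(e^{s^2\sigma^2}-1)\le e^{4s^2\sigma^2}.$$

For (d), we use the Kearns–Saul inequality [20, 5]. It states that $\sigma(\xi)^2\le(1-2p)/(2\log\frac{1-p}p)$ for $0<p<1/2$. Hence $(\sigma(\xi)/p)^2\le(x^2-1)/(2\log x)$. At $x=m$, this is strictly less than $m^2/(2\log(1/\varepsilon))=\varepsilon^{-2}$. The claim follows by continuity. □

### Previous algorithms

**Fixed budget.** Successive rejects [2], VBR [10] and SHAdaVar [21] prescribe no confidence level and have no rule for stopping early. GapE-V [13] uses variances but needs the range of the rewards. The reduction of Balagopalan et al. [4] improves on the bound of VBR for bounded rewards, starting from a fixed-confidence algorithm.

**Fixed confidence with prior knowledge.** Asymptotically optimal algorithms exist for one-parameter exponential families [14], for Gaussian arms of unknown variance [18], and under a known moment bound [1]. For rewards in $[0,1]$, Lu, Tao and Zhang [22] obtain the complexity $\sum_a(v_a/\Delta_a^2+1/\Delta_a)$ up to constants and iterated logarithms. Degenne and Serré [7] study optimal rates as $\delta\to0$ for general identification problems. We seek an explicit value at finite $\delta$, under a hard budget.

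**Unknown scale.** The closest work is by Cho and Kallus [6]. For rewards with an unknown bound, they match the known-variance Gaussian complexity, but their error guarantee holds in the limit of a growing burn-in. Our guarantee holds at finite sample size, uniformly over all instances, and we determine how long the burn-in must be.

Guaranteed Monte Carlo methods obtain a burn-in from a known kurtosis bound [17]. For regret minimization, Do and Nguyen [9] derive a forced-exploration term from unseen rare rewards. Both works assume a condition that ties the tails to the spread of the rewards. We assume no such condition.

## 3 Variance-Based Certification Algorithm

In this section we present the variance-based certification algorithm, VBC (Algorithm 1). It estimates the variances (line 2) and then the gaps (lines 3–8). Next, it solves an estimated version of (1) and tests its candidate on new rewards (lines 9–11).

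If the tests fail, VBC runs a reserve strategy $\mathcal F$ with budget $T_F$, such as Unif (line 12). It also jumps to line 12 whenever the pulls requested in lines 2–10 would bring the total above $T-T_F$.

Every estimate uses new rewards. We write $\mathrm{MoM}(a,\ell)$ for the median of the means of $k$ blocks of $\ell$ rewards of arm $a$. The constants $\beta$ and $A$ are fixed in Theorem 1.

> **Algorithm 1: VBC.**
> **Input:** arms $[K]$, budget $T\ge2$, $\varepsilon$, $\delta$, a slack $\eta\in(0,1]$, a reserve strategy $\mathcal F$.
>
> 1. $L\leftarrow\log(1/\delta)+A\log T$; $\ M\leftarrow\lceil m\rceil$; $\ k\leftarrow$ the least odd integer $\ge24\log T$.
> 2. For each arm $a$, let $\hat s_a$ be the median of $k$ independent copies of $\big(\frac1{2M}\sum_{s=1}^M(X_s-X_s')^2\big)^{1/2}$, where $X_s,X_s'$ are rewards of arm $a$.
> 3. For each arm $a$, set $\ell_a\leftarrow M$ and $\hat\mu_a\leftarrow\mathrm{MoM}(a,\ell_a)$.
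> 4. $j\leftarrow\arg\max_a\hat\mu_a$. For all $a$, set $g_a\leftarrow\hat\mu_j-\hat\mu_a$ and $w_a\leftarrow\hat s_a/\sqrt{\ell_a}$.
> 5. $\mathrm{Open}\leftarrow\{i\ne j: w_i+w_j\ge\beta g_i\}$.
> 6. If $\mathrm{Open}=\emptyset$, go to line 9.
> 7. Let $a$ maximize $w_a$ over $\mathrm{Open}\cup\{j\}$.
> 8. $\ell_a\leftarrow2\ell_a$; $\ \hat\mu_a\leftarrow\mathrm{MoM}(a,\ell_a)$; go to line 4.
> 9. Let $\hat n$ solve (1) with $j,\hat s_a^2,g_i$ in place of $1,v_a,\Delta_i$.
> 10. Pull each arm $a$ another $N_a=\lceil(1+\eta/2)L\hat n_a\rceil$ times.
> 11. If every $i\ne j$ passes the tail test and the mean test, **return** $j$.
> 12. Run $\mathcal F$ on new rewards and **return** its answer.

We now define the tests for an arm $i\ne j$. Note that $g_i>0$ at line 9. Put $R=\beta mg_i$ and $t=2L/g_i$. For $a\in\{i,j\}$, subtract $\hat\mu_a$ from the rewards of line 10 and clip the results to $[-R,R]$. Call the clipped values $Z_{a,1},\dots,Z_{a,N_a}$, and their average $\bar Z_a$.

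**Tail test.** Let $N_0=\lceil(1+\eta/2)Lm\rceil$. Let $S$ be the total number of rewards that were clipped among the first $N_0$ of arm $i$ and the first $N_0$ of arm $j$. The test is passed if $S\le\beta L$.

**Mean test.** Let $G=g_i+\bar Z_j-\bar Z_i$ and $V=\sum_{a\in\{i,j\}}N_a^{-2}\sum_sZ_{a,s}^2$. The test is passed if

$$Q:=tG-\frac{t^2V}{2(1-2\beta)}\ge L.$$

The tail test certifies that clipping is rare. Rare clipping can move a mean only by a small multiple of the noise scale, however large that scale is. This is why the scale need not be known.

Separating exploration from verification follows Karnin [19]. The loop resembles gap-based exploration [12], and the mean test uses an exponential inequality of the type studied in [11].

**Theorem 1.** *For every $\eta\in(0,1]$ there are positive constants $\beta,A,C,\kappa_0$, depending only on $\eta$, with the following property. Let $\varepsilon\le\kappa_0$, and let $\mathcal F$ be $(\varepsilon,\delta/2)$-reliable with budget $T_F<T$. Then VBC has budget $T$ and is $(\varepsilon,\delta)$-reliable. Moreover, put*

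$$\Lambda=(1+\eta)\log(1/\delta)+C\log T .$$

*On every instance with $\kappa\le\kappa_0$ and $H^*\Lambda\le T-T_F$, VBC satisfies $\mathbb E[\tau]\le H^*\Lambda$.*

*Proof.* We choose $\beta\le1/8$ small in terms of $\eta$. We then choose $A\ge1$ large and $\kappa_0\le(\beta/64)^2$ small in terms of $\eta$ and $\beta$, and finally $C$ large. All constants in $O(\cdot)$ are absolute. The budget is respected by construction.

**Reliability.** Consider any instance and condition on lines 1–9. Suppose that $j$ is not acceptable, and fix $i$ such that

$$\mu_i-\mu_j>\varepsilon\sqrt{\sigma_i^2+\sigma_j^2}.\tag{4}$$

Since $\mathcal F$ errs with probability at most $\delta/2$, it suffices to show that $i$ passes both tests with probability at most $e^{-L}\le\delta/2$.

Let $p_a$ be the probability that a reward of arm $a\in\{i,j\}$ is clipped, and let $p_0=1/((1+\eta/4)m)$. If $p_i+p_j>p_0$, Markov's inequality gives

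$$\Pr(S\le\beta L)\le\beta^{-\beta L}\,\mathbb E[\beta^S]\le\exp\big(\beta L\log(1/\beta)-(1-\beta)N_0p_0\big)\le e^{-L}.$$

The last step holds for small $\beta$, because $N_0p_0\ge L(1+\eta/2)/(1+\eta/4)$.

Assume instead that $p_i+p_j\le p_0$. Let $X$ be a RV with mean $\mu$ and scale $\sigma$, let $Y=X-\mu$, and let $E=\{X>u\}$ have probability $p<1$. Then $u\ge\mathbb E[X\mid E^c]=\mu-\mathbb E[Y1_E]/(1-p)$. By Lemma 1(a),

$$\mathbb E(X-u)_+=\mathbb E[Y1_E]+p(\mu-u)\le\frac{\mathbb E[Y1_E]}{1-p}\le\frac{\sigma\,\omega(p)}{1-p}.$$

The same bound holds for the lower tail, and the two tails move the mean in opposite directions. So clipping changes the mean of arm $a$ by at most $\sigma_a\omega(p_a)/(1-p_0)$.

Since $\omega(p)^2/p$ is nondecreasing, $\omega(p_i)^2+\omega(p_j)^2\le\omega(p_0)^2$. The Cauchy–Schwarz inequality now yields

$$\mathbb E[G]\le\mu_j-\mu_i+\frac{\omega(p_0)}{1-p_0}\sqrt{\sigma_i^2+\sigma_j^2}.$$

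For the $L^q$ scales, $\omega(p_0)/\varepsilon\le(1+\eta/4)^{-1/2}$. For the sub-Gaussian scale, $\omega(p_0)/\varepsilon\to(1+\eta/4)^{-1}$ as $\varepsilon\to0$. Also $p_0\le\varepsilon$. Hence $\omega(p_0)/(1-p_0)\le\varepsilon$ when $\kappa_0$ is small, and (4) gives $\mathbb E[G]<0$.

Let $z$ range over the independent RVs $tZ_{j,s}/N_j$ and $-tZ_{i,s}/N_i$. Since $N_a\ge mL$, each satisfies $|z|\le2\beta$. Moreover,

$$Q=tg_i+\sum_z\Big(z-\frac{z^2}{2(1-2\beta)}\Big).\tag{5}$$

By (3), $\mathbb E[e^Q]\le e^{tg_i}\prod_z(1+\mathbb Ez)\le e^{t\mathbb E[G]}\le1$. Thus $\Pr(Q\ge L)\le e^{-L}$, which proves reliability.

In the rest of the proof, the instance satisfies the hypotheses of the last claim. In particular, $K\le H^*\le T$.

**The variances.** Fix an arm and drop its index. Put $r=\varepsilon\sigma\sqrt m$ and $W=(X-X')^2/2$, so that $\mathbb EW=v$. Let $E$ be the event that both $|X-\mu|$ and $|X'-\mu|$ are at most $2\varepsilon m\sigma$.

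Since $W\le2\max(|X-\mu|,|X'-\mu|)^2$, we have $W1_E\le8mr^2$. Lemma 1(b) also gives $\mathbb E[W1_{E^c}]\le8r^2$. The average $\bar W$ of $M$ copies of $W$ therefore satisfies

$$\mathbb E|\bar W-v|\le\sqrt{8v}\,r+16r^2 .$$

By Markov's inequality, $|\bar W-v|\le12r\sqrt v+64r^2$ with probability at least $3/4$. This inequality implies $|\sqrt{\bar W}-\sqrt v|\le16r$. Indeed, otherwise $\sqrt{\bar W}+\sqrt v>16r$ as well, and

$$|\bar W-v|>16r\big(\sqrt{\bar W}+\sqrt v\big)\ge12r\sqrt v+64r^2 .$$

Call an estimate *accurate* if $|\hat s_a-\sqrt{v_a}|\le16\varepsilon\sigma_a\sqrt m$ or, respectively, $|\hat\mu_a-\mu_a|\le2\sqrt{v_a/\ell_a}$. Given the past, each estimate is inaccurate with probability at most $e^{-k/8}\le T^{-3}$. There are at most $T$ estimates, so all are accurate with probability at least $1-1/(2T)$.

We work on this event from now on. For every $n\ge m$,

$$\Big|\frac{\hat s_a}{\sqrt n}-\sqrt{\frac{v_a}n}\Big|\le16\varepsilon\sigma_a\le\frac{\beta\Delta_a}4.\tag{6}$$

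**The gaps.** By (6), $|\hat\mu_a-\mu_a|\le2w_a+\beta\Delta_a/2$. Hence, for $i\ge2$,

$$|\hat\mu_1-\hat\mu_i-\Delta_i|\le2(w_1+w_i)+\beta\Delta_i.\tag{7}$$

If $j\ne1$, then (7) gives $g_1\le2(w_1+w_j)$, so arm 1 is open. Thus $\mathrm{Open}\cup\{j\}$ always contains arm 1.

Suppose that line 7 is reached, and let $w$ be the maximum found there. Every $i\ne1$ in $\mathrm{Open}\cup\{j\}$ satisfies $\hat\mu_1-\hat\mu_i\le g_i\le2w/\beta$. By (7), $\Delta_i\le3w/\beta$. At least one such $i$ exists, so also $\Delta_1\le3w/\beta$.

The selected arm $a$ therefore has $w_a\ge\beta\Delta_a/3$. By (6), $\ell_a\le144v_a/(\beta\Delta_a)^2$ before it is doubled. Summing geometric series and using (2), lines 2–8 request $O(kH^*/\beta^2)$ pulls in total.

When the loop ends, $j=1$ and $w_1+w_i<\beta g_i$ for all $i\ge2$. Consequently,

$$|g_i-\Delta_i|=O(\beta\Delta_i),\qquad|\hat\mu_a-\mu_a|=O(\beta\Delta_i)\quad(a\in\{1,i\}).\tag{8}$$

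**The allocation.** For $n_1,n_i\ge m$, inequality (6) shows that $(v_1/n_1+v_i/n_i)^{1/2}$ changes by at most $\beta\Delta_i/2$ when each $v_a$ is replaced by $\hat s_a^2$. By (8), a feasible point of either the true or the estimated program becomes feasible for the other after multiplication by $1+O(\beta)$. Hence

$$\sum_a\hat n_a\le(1+O(\beta))H^*,\qquad\frac{v_1}{\hat n_1}+\frac{v_i}{\hat n_i}\le(1+O(\beta))\frac{g_i^2}2.\tag{9}$$

So line 10 requests at most $(1+\eta)H^*L+K$ pulls. For large $C$, lines 2–10 request at most $H^*\Lambda-1$ pulls. They are therefore not interrupted.

**The tests.** Condition on lines 1–9, and fix $i\ge2$ and $a\in\{1,i\}$. By (8), and since $m\ge1/\kappa_0$ is large, we have $|\hat\mu_a-\mu_a|\le R/2$ and

$$R/2\ge\beta m\Delta_i/4\ge2\varepsilon m\sigma_a .$$

A clipped reward $X$ thus satisfies $|X-\mu_a|>R/2$, and clipping moves it by at most $|X-\mu_a|$. By Lemma 1(b),

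$$\mathbb E\big[(X-\mu_a)^2\,1\{|X-\mu_a|>R/2\}\big]\le2\kappa m\Delta_i^2 .$$

It follows that $p_a\le32\kappa/(\beta^2m)$, and that clipping changes the mean by at most $8\kappa\Delta_i/\beta$.

For small $\kappa_0$, the first bound gives $\mathbb E[S]\le\beta L/2$. Hence

$$\Pr(S>\beta L)\le e^{(e-1)\mathbb E[S]-\beta L}\le e^{-\beta L/8}.$$

The second bound and (8) give $\mathbb E[G]\ge(1-O(\beta))g_i$. Also $\mathbb E[Z_{a,s}^2]\le v_a+(\hat\mu_a-\mu_a)^2$. By (8) and (9),

$$\mathbb E[V]\le\frac{(1+O(\beta))\,g_i^2}{2(1+\eta/2)L},\qquad\mathbb E[Q]\ge\Big(2-\frac1{1+\eta/2}-O(\beta)\Big)L\ge\Big(1+\frac\eta8\Big)L.$$

The summands in (5) are independent and have absolute value at most $2|z|\le1/2$. Their variances sum to at most $4t^2\mathbb E[V]=O(L)$. Bernstein's inequality gives $\Pr(Q<L)\le e^{-c\eta^2L}$ for an absolute constant $c>0$.

Since $L\ge A\log T$ and $K\le T$, for large $A$ all tests are passed with probability at least $1-1/(2T)$. Altogether, VBC stops within $H^*\Lambda-1$ pulls with probability at least $1-1/T$. As $\tau\le T$ always, $\mathbb E[\tau]\le H^*\Lambda$. □

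## 4 Lower Bound

We now show that every constraint in (1) is necessary. The bound holds for any finite budget, and even for a reliable strategy designed with the given instance in mind. Put

$$d(\delta)=(1-2\delta)\log\frac{1-\delta}\delta .$$

Then $d(\delta)\sim\log(1/\delta)$ as $\delta\to0$, and $d(\delta)\ge\frac13\log(1/\delta)$ for $\delta\le1/4$.

We use the change-of-measure inequality of [15]. For any strategy with a finite budget, any instances $\nu,\lambda$ and any event $E$ determined by the run,

$$\sum_a\mathbb E_\nu[\tau_a]\,\mathrm{KL}(\nu_a,\lambda_a)\ge\mathrm{kl}\big(\Pr\nolimits_\nu(E),\Pr\nolimits_\lambda(E)\big).\tag{10}$$

Here $\mathrm{kl}$ is the Bernoulli divergence. Stopping early can be modelled by pulling an uninformative arm. The idea of adding a distant atom, used below, goes back to Bahadur and Savage [3].

**Theorem 2.** *On every instance with $\kappa<1$, every $(\varepsilon,\delta)$-reliable strategy satisfies*

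$$\mathbb E[\tau_a]\ge m\,d(\delta)\quad\text{for every arm }a,\qquad\mathbb E[\tau]\ge\frac{H^*\,d(\delta)}{(1+9\sqrt\kappa)^2}.$$

*Proof.* Let $\nu$ be the instance and put $n_a=\mathbb E_\nu[\tau_a]/d(\delta)$. Apply (10) to the event that arm 1 is returned. For every instance $\lambda$ on which arm 1 is not acceptable, we get

$$\sum_an_a\,\mathrm{KL}(\nu_a,\lambda_a)\ge1.\tag{11}$$

Let $Y_a$ denote a reward of arm $a$ under $\nu$, minus $\mu_a$.

**The floor.** Fix $a$. Take $x,p,\xi$ as in Lemma 1(d), with $\xi$ independent of $Y_a$. Leave the other arms unchanged, and let $\lambda_a$ be the law of

$$\mu_a+(1-\xi)Y_a+B\xi .$$

Its mean is $\mu_a+pB$. Conditioning on $\xi$ shows that $\sigma((1-\xi)Y_a)\le\sigma_a$, so its scale is at most $\sigma_a+|B|\sigma(\xi)$.

Let $B\to+\infty$ if $a\ne1$, and $B\to-\infty$ if $a=1$. In both cases arm 1 trails every best arm by $p|B|+O(1)$. The tolerance in the definition of acceptability is at most $\varepsilon\sigma(\xi)|B|+O(1)$. Since $\varepsilon\sigma(\xi)<p$, arm 1 is eventually not acceptable.

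Moreover, $\lambda_a\ge(1-p)\nu_a$, so $\mathrm{KL}(\nu_a,\lambda_a)\le\log\frac1{1-p}\le1/x$. By (11), $n_a\ge x$. Letting $x\uparrow m$ gives $n_a\ge m$.

**The variance constraints.** Fix $i\ge2$. For $a\in\{1,i\}$, clip $Y_a$ at $\pm2\varepsilon m\sigma_a$ and subtract the mean of the result. Call this function of the reward $f_a$, and let $u_a=\mathbb E[f_a^2]$.

Both $f_a$ and $Y_a-f_a$ are nondecreasing in $Y_a$, so their covariance is nonnegative. Together with Lemma 1(b), this gives

$$\mathbb E[Y_af_a]\ge u_a,\qquad|f_a|\le4m\sqrt\kappa\,\Delta_i,\qquad\sqrt{v_a}\le\sqrt{u_a}+\sqrt{2m}\,\varepsilon\sigma_a.\tag{12}$$

Put $U=u_1/n_1+u_i/n_i$ and $D=(1+3\sqrt\kappa)\Delta_i$. We claim that

$$U\le D^2/2+4\sqrt\kappa\,\Delta_iD.\tag{13}$$

We may assume that $U>0$, which forces $\kappa>0$. We may also assume that $\rho:=4\sqrt\kappa\,\Delta_iD/U<1$, since otherwise (13) is immediate.

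Set $\theta_1=-D/(Un_1)$ and $\theta_i=D/(Un_i)$. By the floor and (12), $|\theta_af_a|\le\rho$. For $a\in\{1,i\}$, let $\lambda_a$ have density $1+\theta_af_a$ with respect to $\nu_a$, and leave the other arms unchanged.

By (12), the mean of arm 1 does not increase, the mean of arm $i$ does not decrease, and the two changes total at least $D$. So arm 1 now trails every best arm $b$ of $\lambda$ by at least $3\sqrt\kappa\,\Delta_i$.

Such an arm $b$ is either $i$ or an unchanged arm with mean at least $\mu_i$. Hence $\Delta_b\le\Delta_i$. By Lemma 1(c), the tolerance between $b$ and 1 under $\lambda$ is at most

$$\sqrt8\,\varepsilon\sqrt{\sigma_1^2+\sigma_b^2}\le\sqrt{8\kappa}\,\Delta_i<3\sqrt\kappa\,\Delta_i .$$

Thus arm 1 is not acceptable under $\lambda$.

By (3), $\mathrm{KL}(\nu_a,\lambda_a)=-\mathbb E\log(1+\theta_af_a)\le\theta_a^2u_a/(2(1-\rho))$. Inequality (11) becomes $D^2\ge2U(1-\rho)$, which is (13).

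From (13), $\sqrt{2U}\le D+4\sqrt\kappa\,\Delta_i=(1+7\sqrt\kappa)\Delta_i$. The last inequality in (12) and the floor then give

$$\sqrt{\frac{v_1}{n_1}+\frac{v_i}{n_i}}\le\sqrt U+\sqrt2\,\varepsilon\sqrt{\sigma_1^2+\sigma_i^2}\le(1+9\sqrt\kappa)\frac{\Delta_i}{\sqrt2}.$$

Hence $(1+9\sqrt\kappa)^2\,n$ is feasible in (1), and the theorem follows. □

For $a\ge2$ and large $B$, the alternatives used for the floor themselves have $\kappa<1$. So the floor on the suboptimal arms also binds strategies that need only be correct when $H_\sigma<\varepsilon^{-2}$, which is the kind of guarantee given in [10].

Theorem 2 also bounds the budget. Let each arm pay its mean plus a fair sign, and let all gaps be $2\varepsilon$. Then $\sigma_a=v_a=1$, $\kappa=1/2$ and $H^*\ge K/(2\varepsilon^2)$. Every $(\varepsilon,\delta)$-reliable strategy therefore has budget

$$T\ge\frac{K\,d(\delta)}{200\,\varepsilon^2}.\tag{14}$$

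## 5 Consequences

### The optimal number of pulls

Let $\mathrm{OPT}(\nu)$ be the infimum of $\mathbb E_\nu[\tau]$ over all $(\varepsilon,\delta)$-reliable strategies, with any finite budgets.

**Corollary 1.** *(i) For every $\eta\in(0,1]$ there are $\kappa_1,C_1>0$, depending only on $\eta$, such that*

$$(1-\eta)H^*\log(1/\delta)\le\mathrm{OPT}(\nu)\le(1+\eta)H^*\log(1/\delta)$$

*whenever $\varepsilon\le\kappa_1$, $\kappa\le\kappa_1$ and $\delta\le(\varepsilon/K)^{C_1}$.*

*(ii) Whenever $\varepsilon\le1/2$, $\kappa<1$ and $\delta\le\varepsilon/K$, we have, with absolute constants,*

$$\mathrm{OPT}(\nu)=\Theta\Big(\Big(Km+\sum_a\frac{v_a}{\Delta_a^2}\Big)\log\frac1\delta\Big).$$

*In each case, VBC attains the upper bound with parameters independent of $\nu$ and with budget $O(K\varepsilon^{-2}\log(1/\delta))$, which is optimal in order.*

*Proof.* The lower bounds follow from Theorem 2 and (2). The optimality of the budget follows from (14).

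For (i), run VBC with slack $\eta/2$, reserve Unif and budget $T=T_F+\lceil2K\varepsilon^{-2}\log(1/\delta)\rceil$. Then $\log T=O(\log(K/\varepsilon)+\log\log(1/\delta))$. For large $C_1$, this gives $\Lambda\le(1+\eta)\log(1/\delta)$. By (2), $H^*\le K\varepsilon^{-2}$, so Theorem 1 applies.

For (ii), let $\kappa_0$ be the constant of Theorem 1 for $\eta=1$. Run VBC with reserve Unif at accuracy $\varepsilon'=\kappa_0\varepsilon$. Reliability at $\varepsilon'$ implies reliability at $\varepsilon$. We have $\varepsilon'^2H_\sigma\le\kappa_0$ and $m(\varepsilon')=O(m(\varepsilon))$, so $H^*$ grows by at most an absolute factor.

Take $T=\lceil C_2K\varepsilon^{-2}\log(1/\delta)\rceil$. Then $\Lambda=O(\log C_2+\log(1/\delta))$. For a large absolute constant $C_2$, the hypothesis $H^*\Lambda\le T-T_F$ holds, and Theorem 1 applies. □

### The role of the budget

Stopping early might be expected to require a larger maximum budget. For every scale other than the standard deviation, the increase can be made negligible.

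**Corollary 2.** *Let the scale be sub-Gaussian or $L^q$ with $q>2$, and let $\eta\in(0,1]$. There is $\kappa_2>0$, depending on $\eta$ and on the scale, with the following property. Suppose that $\varepsilon\le\kappa_2$ and $\delta\le\varepsilon/K$. Let $T^\star$ be the least budget of an $(\varepsilon,\delta/2)$-reliable strategy. Then some $(\varepsilon,\delta)$-reliable strategy with budget $T\le(1+\eta)T^\star$ satisfies $\mathbb E[\tau]\le H^*\Lambda$ on every instance with $\kappa\le\kappa_2$, where $\Lambda$ is as in Theorem 1.*

*Proof.* Use a strategy with budget $T^\star$ as the reserve, and take $T=\lfloor(1+\eta)T^\star\rfloor$. By (14) and the budget of Unif, $T^\star=\Theta(K\varepsilon^{-2}\log(1/\delta))$. Hence $\Lambda/\log(1/\delta)$ is bounded in terms of $\eta$.

By (2), $H^*\le K\varepsilon^{-2}\max(m\varepsilon^2,2\kappa)$. For these scales, $m\varepsilon^2\to0$ as $\varepsilon\to0$. So $H^*\Lambda\le T-T^\star$ when $\kappa_2$ is small, and Theorem 1 applies. □

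### The effect of the tails

For sub-Gaussian arms, splitting a budget $T$ evenly and comparing empirical means is reliable at $\varepsilon^2=2K\log(K/\delta)/T$, when $K$ divides $T$. On quiet instances, where $v_a/\Delta_a^2\le m/4$ for all $a$, we have $H^*=Km$. In the regime of Corollary 1(i), keeping that guarantee on such instances costs

$$(1+o(1))\sqrt{\tfrac12\,KT\,\log\frac1\delta\;\log\frac{T}{K\log(1/\delta)}}$$

pulls. Thus even deterministic arms cost roughly the square root of the budget.

For the standard deviation, $m=\varepsilon^{-2}$. Every instance with $\kappa<1$ then costs at least $K\varepsilon^{-2}d(\delta)$ pulls. For $\delta\le\varepsilon/K$, this is a constant fraction of the budget of Unif, so estimating variances can save only a constant factor. Any moment of order above two lowers the floor by a power of $\varepsilon$.

## 6 Conclusions

We studied best arm identification under both a budget and a confidence level, with accuracy measured in units of the unknown noise. The optimal cost is described by the known-variance Gaussian allocation, constrained by a floor on every arm. The floor is the number of pulls needed to expose a rare reward that could change the answer. This description is exact to first order when $\varepsilon$ and $\kappa$ are small and $\log(1/\delta)\gg\log(K/\varepsilon)$. It is exact up to absolute constants for all $\kappa<1$ and $\delta\le\varepsilon/K$.

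Three questions remain open. We have not determined the leading constant when $\kappa$ is of order one, nor the optimal cost when $\kappa\ge1$. The additive term $CH^*\log T$ in Theorem 1 may be improvable, which matters at moderate confidence. Finally, the constants of VBC were chosen for the proof, and we have not evaluated the algorithm empirically.
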